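# Constant Regret in Online Allocation: On the Necessity of a Whole Historical Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Gurvich and Vera showed that one historical trace gives regret independent of the horizon in online packing and matching. We show that, for the size of this regret, one trace is a sharp threshold. Consider independent arrivals of $n$ types, each with probability at least $\beta\le 1/(4n)$, and a trace in which each request is recorded with probability $q$. For every fixed $q<1$ and large $n$, every policy has regret at least $n/(\beta\,\mathrm{polylog}\,n)$ on some i.i.d. matching instance, and on some i.i.d. packing instance, with rewards in $\{1,2\}$. We also give a policy that knows $\beta$ and has regret $O(n/(q\beta))$ for all $q>0$, and $O(\log^2 n/\beta)$ for $q=1$. These upper bounds hold for totally unimodular problems with bounded integer rewards and boundedly many actions per type, a class that contains the hard instances. In the worst case over this class, and up to logarithmic factors, 99% of a trace is no better than 1%, while a whole trace is as good as knowing the distribution.

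## 1. Introduction

A controller that allocates a fixed stock of resources to a stream of requests needs some knowledge of future demand. Often all it has is the record of an earlier episode. Banerjee, Gurvich & Vera (2020), henceforth BGV, proved that one such record is enough for constant regret. Take $d$ resources and $n$ request types that arrive independently, each with probability at least $\beta$. Their algorithm RABBI loses $O(d\,r_{\max}\,n\kappa^2/\beta^2)$ against the hindsight optimum, whatever the horizon and the stock. Here $r_{\max}$ is the largest reward and $\kappa$ is a Lipschitz constant of the offline linear program (LP).

One could hope to improve this result by lowering the constant or by using less data. BGV regard one trace as the least possible amount of data, but records are often incomplete. Logs are subsampled, and last year's market may have been smaller than this year's. It is natural to expect that losing 1% of the requests changes the regret by about 1%, since the usual demand estimates barely change.

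We prove that this expectation is false, and that the two improvements cannot be had together. For simple families of matching and packing problems, a whole trace brings the constant down to $O(\log^2 n/\beta)$, close to the $\Omega(1/\beta)$ that holds when the distribution is known. With any fixed fraction $q<1$ of a trace, every policy is worse by a factor $n/\mathrm{polylog}\,n$, and this factor is tight up to the logarithms. When all types have comparable probabilities, the minimax regret jumps from about $n$ to about $n^2$.

The reason is that a whole trace has the same *law* as the online demand. Any Lipschitz statistic of it, however nonlinear, predicts the same statistic of the online demand. A rescaled partial trace has the right mean but slightly more noise. We build a network in which the load on one resource depends on a signal that is visible at the online noise level and hidden at the slightly higher one.

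### 1.1. Related Work

Constant regret with a known distribution was developed by Jasin & Kumar (2012), Arlotto & Gurvich (2019), Bumpensanti & Wang (2020) and Vera & Banerjee (2021). Li & Zhang (2026) give a recent learning algorithm with constant regret. Single-sample guarantees for non-stationary allocation appear in Balseiro et al. (2023), Ghuge et al. (2025), Feng et al. (2026) and Xu et al. (2026). One sample per period also gives optimal prophet inequalities (Rubinstein et al., 2020; Cristi & Zhang, 2026).

The closest data models are those where a fraction of the requests is sampled (Kaplan et al., 2020; Golrezaei et al., 2022; Faw et al., 2026). These works study competitive ratios, and the last includes a lower bound for multi-resource allocation. We know of no earlier result in which the minimax regret jumps by a polynomial factor at one sample per period.

Our lower bound borrows two ideas. A single elevated mean among many cannot be detected when it lies below the maximum of the noise (Ingster, 1997; Donoho & Jin, 2004). Two distributions on bit strings can agree on all small sets of coordinates and still be told apart by OR (Špalek, 2008; Bogdanov et al., 2016); like Špalek, we use weights that are perfect squares. Their combination is in the spirit of the wiretap channel (Wyner, 1975) and of moment-matching bounds for support size (Wu & Yang, 2019). Our contribution is to embed this mechanism in an allocation problem.

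Solving the LP on sampled demand goes back at least to Talluri & van Ryzin (1999); see also Besbes et al. (2022). Our policy uses infrequent re-solving, as in Bumpensanti & Wang (2020), and reuses one trace, as in BGV. Its analysis rests on a bound that is uniform over all plans.

## 2. Problem Setting and Summary of Results

We use the model of BGV with independent arrivals. Periods are indexed by the time to go, $t=T,\dots,1$. There are $d$ resources with initial stock $S\in\mathbb N^d$, where $\mathbb N$ includes $0$. In period $t$ a request $\xi^t\in[n]$ arrives, independently of the others, with
$$\mathbb P[\xi^t=j]=p^t_j\ge\beta .$$
Type $j$ has a menu $\mathcal U_j$ of at most $U$ actions. Action $u$ earns $r_{uj}\ge0$ and consumes $A_{uj}\in\mathbb N^d$, and stock may not become negative. Every menu contains rejection, which earns and consumes nothing. Let $Z^t_j$ count the type-$j$ requests in the last $t$ periods.

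A **$q$-trace** is an independent copy of the arrival sequence in which each entry is kept with probability $q$, independently, and is otherwise blank. Let $\widehat Z^t_j$ count its kept type-$j$ entries in the last $t$ periods. The case $q=1$ is the single trace of BGV.

A policy may be randomized. It knows the menus, $S$, $T$, $q$ and $\beta$, and it sees the $q$-trace, but it does not know $\mathbf p$. Its regret is $\mathrm{Reg}=\mathbb E[V^{\rm off}-V^{\rm ALG}]$, where $V^{\rm off}$ is the best reward in hindsight.

**Example 2.1 (A hidden spike).** The following calculation is only for intuition. Take $B$ types, each with mean demand $s^2$ and standard deviation about $s$. Their largest fluctuation is about $s\sqrt{2\ln B}$. Raise one mean by slightly more than this amount. A suitably stocked resource will then overflow for that type and for no other. In a rescaled $q$-trace, however, the fluctuations reach $s\sqrt{2\ln B/q}$, and the raised type is lost among them.

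### 2.1. Overview of our Results

The main result is the lower bound. The two families it mentions are defined in Section 2.2.

**Theorem 2.2.** *For every $q\in[0,1)$ there is $n_0(q)$ such that the following holds for all $n\ge n_0(q)$ and $0<\beta\le1/(4n)$. In each of the families* MATCH *and* PACK *there is a problem with $n$ types on which every policy using a $q$-trace has*
$$\mathrm{Reg}\ \ge\ \frac{n}{\beta\,(\ln n)^{806/(1-q)^2}}$$
*for some i.i.d. arrival distribution with $\min_j p_j\ge\beta$. The same holds if the policy instead receives $\lfloor qT\rfloor$ independent samples of the request distribution.*

For the upper bounds, let $A$ be the matrix with columns $A_{uj}$, and define $D$ by $(Dy)_j=\sum_u y_{uj}$. We need two requirements.

- **R1** *Unimodularity.* The matrix obtained by stacking $A$ on $D$ is totally unimodular.
- **R2** *Integer rewards.* All rewards lie in $\{0,1,\dots,r_{\max}\}$, where $r_{\max}\ge1$.

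**Theorem 2.3.** *Assume R1 and R2. For every horizon, stock and independent time-varying arrival process with $p^t_j\ge\beta$, the policy of Section 3 satisfies*
$$\mathrm{Reg}\le \frac{C\,r_{\max}^2\,U\,n}{q\beta}\quad\text{for }0<q\le1,\qquad\qquad \mathrm{Reg}\le \frac{C\,r_{\max}^2\,U\ln^2(2nU)}{\beta}\quad\text{for }q=1,$$
*where $C$ is an absolute constant.*

The next bound is a version of Kleinberg's example, analyzed by Arlotto & Gurvich (2019). We include it for comparison.

**Proposition 2.4.** *For large $n$ and $\beta\le1/(4n)$, both families contain a problem with i.i.d. arrivals and $\min_jp_j\ge\beta$ on which every policy, even one that knows $\mathbf p$, has regret $\Omega(1/\beta)$.*

Together, these results determine the minimax regret of either family up to powers of $\log n$, for large $n$ and $\beta\le 1/(4n)$.

| Information | Lower bound | Upper bound |
|---|---|---|
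| $q$-trace, fixed $0<q<1$ | $n/(\beta\,\mathrm{polylog}\,n)$ | $O(n/\beta)$ |
| One whole trace | $\Omega(1/\beta)$ | $O(\log^2n/\beta)$ |
| The true distribution | $\Omega(1/\beta)$ | $O(\log^2n/\beta)$ |

Theorem 2.2 is asymptotic. Its exponent is not optimized, and the $n_0(q)$ given by our proof is very large. We do not claim Theorem 2.3 without R1 and R2, for correlated arrivals, or for RABBI itself.

### 2.2. Application to Specific Problems

In both families, a served request earns $1$ or $2$, according to its type.

1. **MATCH.** A request is served with one unit of a compatible resource, and each type is compatible with at most two resources. Here $U=3$.
2. **PACK.** A request is served with one unit of each resource in a fixed bundle of size at most three. For any two resources, the sets of types that use them are nested or disjoint. Here $U=2$.

Apart from the unit columns for rejection, the stacked matrix is the incidence matrix of a bipartite graph in the first case and of a laminar family in the second. So R1 holds in both. Theorem 2.2 applies to every larger class, including the online matching, online packing and generalized assignment problems of BGV.

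## 3. The Quota Re-solving Algorithm

Put $t_0=T$ and $t_{i+1}=\lfloor t_i/2\rfloor$, stopping at $t_I=0$. Phase $i$ consists of periods $t_i,\dots,t_{i+1}+1$. At its start, the forecast of total demand over the episode is
$$H^i=(Z^T-Z^{t_i})+\widehat Z^{t_i}/q .$$
In particular $H^I=Z^T$. Define margins
$$b_i=\frac{\beta t_i}{8U},\qquad m_i=b_i-b_{i+1}\ge\frac{\beta t_i}{16U}.$$
A *plan* is a point of $\mathcal Y=\{y\ge0:Ay\le S\}$. Its value under demand $z$ is
$$F(y,z)=r\cdot y-r_{\max}\|Dy-z\|_1 .$$
Scalars are subtracted from vectors coordinatewise.

**Quota Re-solving**

1. Set the action counters $y$ to $0$.
2. For $i=0,\dots,I-1$:
   - Let $c^i$ maximize $F(\cdot,H^i)$ over $\mathcal Y$, subject to $c^i\ge(c^{i-1}-m_{i-1})^+$ if $i\ge1$.
   - Set the quotas $x^i=(c^i-b_i)^+$.
   - When type $j$ arrives in phase $i$, take any action $u$ with $y_{uj}+1\le x^i_{uj}$ and increase $y_{uj}$ by one. If there is none, reject the request, leave $y$ unchanged, and call the request *unplanned*.

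Each maximization is an LP. It is feasible because $A\ge0$, and bounded because $F(y,z)\le r_{\max}\|z\|_1$. Since $c^{i+1}-b_{i+1}\ge c^i-b_i$, the quotas never decrease. Thus $y\le x^i\le c^i$ throughout phase $i$, and the stock is respected. For the analysis we define $c^I$ by the same rule.

## 4. Analysis

The plans depend on the whole trace, so the trace is not a fresh sample once the first phase has ended. We handle this by bounding the cost of a forecast update for all plans at once.

Let $N\le nU$ be the number of pairs $(u,j)$. For $w\in\mathbb N^N$ put
$$G_w(z)=\sup_{y\in\mathcal Y}\{F(y,z)+w\cdot y\}.$$
This function is either infinite everywhere, or finite and $r_{\max}$-Lipschitz for $\|\cdot\|_1$. Let $\mathcal W$ be the set of $w$ for which it is finite; it contains $0$. Write $f_w=G_w-G_0$ and
$$\Gamma_m(z,z')=\sup_{w\in\mathcal W}\{f_w(z)-f_w(z')-m\|w\|_1\}\ \ge 0 .$$

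**Lemma 4.1.** *Assume R1 and R2. Let $c\in\mathcal Y$ and $m>0$, and let $c'$ maximize $F(\cdot,z')$ over $\mathcal Y$ subject to $c'\ge(c-m)^+$. Then, for every $z$,*
$$G_0(z')-F(c',z')\ \le\ G_0(z)-F(c,z)+\Gamma_m(z,z').$$

Every nonzero $w$ has $\|w\|_1\ge1$, so we always have
$$\Gamma_m(z,z')\le\big(2r_{\max}\|z-z'\|_1-m\big)^+ .\tag{1}$$
A whole trace gives a much better bound, because it makes $f_w(H^i)-f_w(H^{i+1})$ a centered random variable.

**Lemma 4.2.** *If $q=1$, then for every phase $i$,*
$$\mathbb E\,\Gamma_{m_i}(H^i,H^{i+1})\le \frac{4r_{\max}^2t_i}{m_i}\,\big(1+\ln (2N)\big).$$

## 5. The Hard Instances

Fix $q<1$. Limits are taken as $n\to\infty$, uniformly in $\beta\le1/(4n)$, and all statements in this section are for sufficiently large $n$.

### 5.1. Parameters and Types

Set
$$\varepsilon=\frac{1-q}{20},\qquad k=\lceil\ln n\rceil,\qquad B=\lceil k^{1/\varepsilon^2}\rceil,\qquad M=\Big\lfloor\frac{n}{2(k^2B+1)}\Big\rfloor,$$
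$$s=\Big\lfloor\frac{M}{32\,n\beta\sqrt k}\Big\rfloor,\qquad \mu=s^2,\qquad T=2n\mu,\qquad g=\frac{Ms}{2\sqrt k}.$$
With $h=\sqrt{2\ln B}$, define a threshold and a spike height,
$$\theta=\lceil(1+\varepsilon)hs\rceil,\qquad \Delta=(1+3\varepsilon)hs .$$
Both $M$ and $s$ are at least $n^{1-o(1)}$, while $h\to\infty$ and $h=o(s)$. Direct substitution gives
$$\beta T\le \frac g8,\qquad \beta T=\Theta\Big(\frac{n}{\beta k^5B^2}\Big),\qquad \frac{g^2}{T}=\frac{M^2}{8kn}\to\infty .\tag{2}$$

There are $M$ *blocks*. Each block has $k^2$ *groups*, and each group has $B$ *leaf* types. In MATCH, each block also has one *transfer* type, with probability $\mu/T=1/(2n)$. Leaf and transfer requests earn $2$ and are called *high*. One *low* type earns $1$ and has probability $\beta$. All remaining types are fillers. They request a resource with no stock and share the remaining probability equally.

Let $\sigma=+1$ for MATCH and $\sigma=-1$ for PACK. Each group is either inactive or active.

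- In an inactive group, every leaf has $Tp_j=\mu+\sigma\Delta/B$.
- In an active group, one uniformly chosen leaf, the *spike*, has $Tp_j=\mu+\sigma\Delta$. The others have $Tp_j=\mu$.

The total probability of a group is the same in both cases. Every leaf has probability $(1+o(1))/(2n)$, and the fillers share mass at least $1/2$. Hence all probabilities are at least $\beta$.

### 5.2. Two Priors

For $\omega\in\{0,1\}$, prior $\omega$ generates the blocks independently as follows. Draw $J\sim\mathrm{Bin}(2k,1/2)-k$, conditioned on $J\equiv\omega \pmod 2$. Then activate a uniformly random set of $J^2$ of the block's $k^2$ groups. We write $\mathbb P_\omega$ and $\mathbb E_\omega$ for the experiment in which $\mathbf p$ is drawn from prior $\omega$ and all requests are then i.i.d. from $\mathbf p$.

**Lemma 5.1.** *The activity indicators of any fewer than $k$ groups of a block have the same joint law under the two priors. A block has no active group with probability at least $1/\sqrt k$ under prior $0$, and with probability $0$ under prior $1$.*

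**Proposition 5.2.** *Consider the $q$-trace together with the first $\lfloor\varepsilon T\rfloor$ online requests. The laws of these data under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance $o(1)$. The same holds with $\lfloor qT\rfloor$ samples in place of the $q$-trace.*

### 5.3. The Networks

Write $Z=Z^T$, and let $Z_{\rm low}$ be the number of low requests. For a leaf $j$ and a block $b$, put
$$X_j=\big(\sigma(Z_j-\mu)-\theta\big)^+,\qquad X_b=\sum_{j\in b}X_j .$$
Each leaf has a private resource, and each block has a block resource. There is also one *hub*. A low request uses one unit of the hub.

**MATCH.** Private resources have stock $\mu+\theta$, and block resources have stock $s$. A leaf can use its private resource or its block resource. A transfer type can use its block resource or the hub. With $Z_b$ the transfer demand of block $b$, set
$$W_b=\big(Z_b-(s-X_b)^+\big)^+ .$$

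**PACK.** Private resources have stock $\mu-\theta$, and block resources have stock $k^2B(\mu-\theta)-s$. A leaf needs its private resource, its block resource and the hub. Set
$$W_b=k^2B(\mu-\theta)-\max\{X_b,s\}.$$

In both cases $W=\sum_bW_b$ is the load that high requests offer to the hub.

**Lemma 5.3.** *There is a function $N_0(Z)$ such that, for each $y\in\mathbb N$, the largest number of high requests that can be served with $y$ hub units is $N_0(Z)+\min\{W,y\}$.*

**Proposition 5.4.** *We have $\mathbb E_1W-\mathbb E_0W\ge g$, and $W$ has variance at most $2T$ under each of $\mathbb P_0$ and $\mathbb P_1$.*

The hub receives stock $S_{\rm hub}=\lceil\mathbb E_0W+g/2\rceil$. This completes the problem, which is the same under both priors.

## 6. Proofs of Main Results

We use three standard facts.

- *Bernstein's inequality.* A binomial variable with variance at most $v$ deviates from its mean by at least $x$, in a given direction, with probability at most $\exp(-x^2/(2v+2x/3))$.
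- *Bounded differences* (McDiarmid, 1989, and the Efron–Stein inequality). Suppose a function of $L$ independent variables changes by at most $a$ when one variable changes. Then its variance is at most $La^2/4$, and it exceeds its mean by $x$ with probability at most $\exp(-2x^2/(La^2))$.
- *Integrality* (Hoffman & Kruskal, 1956). A polyhedron with a totally unimodular constraint matrix and an integer right-hand side has integer vertices.

### 6.1. The Lower Bound

**PROOF OF LEMMA 5.1.** Given $J$, any $a$ specified groups are all active with probability $\binom{J^2}{a}/\binom{k^2}{a}$. For $a<k$, this is a polynomial $\phi(J)$ of degree below $2k$. Its finite difference of order $2k$ vanishes:
$$\sum_{i=-k}^k(-1)^i\binom{2k}{k+i}\phi(i)=0 .$$
Before conditioning, each parity has probability $1/2$. So $\mathbb E_0\phi(J)=\mathbb E_1\phi(J)$, and inclusion–exclusion gives the first claim.

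No group is active exactly when $J=0$. This is impossible under prior $1$. Under prior $0$ it has probability $2\binom{2k}{k}4^{-k}\ge1/\sqrt k$. □

**PROOF OF PROPOSITION 5.2.** *Step 1: Poisson sample size.* Let $q'=q+2\varepsilon=1-18\varepsilon$. Given $\mathbf p$, the data consist of $\mathrm{Bin}(T,q)+\lfloor\varepsilon T\rfloor$ i.i.d. requests and an independent pattern of blanks. In the second model they consist of $\lfloor qT\rfloor+\lfloor\varepsilon T\rfloor$ i.i.d. requests.

An independent $\mathrm{Poisson}(q'T)$ variable exceeds either number with probability $1-o(1)$. So it suffices to prove the claim for an i.i.d. sample of that Poisson size. Given its type counts, such a sample is in uniformly random order, so only the counts matter. Given $\mathbf p$, they are independent Poisson variables with means $q'Tp_j$. The counts of non-leaf types have the same law for every $\mathbf p$ in the construction, and we discard them.

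*Step 2: one group.* Let $P_{\rm in}$ and $P_{\rm act}$ be the laws of the $B$ counts of an inactive and an active group. Put $\nu=q'\mu$ and $\gamma=\sigma\Delta/\mu=o(1)$. Let $P$ be the law of $B$ independent $\mathrm{Poisson}(\nu)$ variables $Y_1,\dots,Y_B$. Note that
$$\nu\gamma^2=2q'(1+3\varepsilon)^2\ln B .$$
For an inactive group,
$$\chi^2(P_{\rm in}\|P)=e^{\nu\gamma^2/B}-1=O(\ln B/B).$$

For an active group, $dP_{\rm act}/dP=B^{-1}\sum_i\Lambda_i$, where $\Lambda_i=(1+\gamma)^{Y_i}e^{-\nu\gamma}$. Under $P$ these are i.i.d. with mean one, and
$$\begin{aligned}\ln\mathbb E\Lambda_1^{1+\varepsilon}&=\nu\big[(1+\gamma)^{1+\varepsilon}-1-(1+\varepsilon)\gamma\big]\\&=(1+o(1))\,\varepsilon(1+\varepsilon)\,q'(1+3\varepsilon)^2\ln B\ \le\ \varepsilon(1-4\varepsilon)\ln B .\end{aligned}$$
The last step uses $(1+\varepsilon)(1-18\varepsilon)(1+3\varepsilon)^2\le e^{-11\varepsilon}\le1-5\varepsilon$, which holds for $\varepsilon\le1/20$.

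Split each $\Lambda_i$ according to whether it exceeds $\tau=B^{1-\varepsilon}$. The part $\Lambda_i\mathbf 1\{\Lambda_i\le\tau\}$ has second moment at most $\tau$. The other part has mean at most $\tau^{-\varepsilon}\mathbb E\Lambda_1^{1+\varepsilon}\le B^{-3\varepsilon^2}$. Hence
$$\mathbb E\Big|B^{-1}\sum_i\Lambda_i-1\Big|\le\sqrt{\tau/B}+2B^{-3\varepsilon^2}\le3B^{-3\varepsilon^2}.$$
By the triangle inequality and $d_{TV}\le\sqrt{\chi^2}$,
$$\eta:=d_{TV}(P_{\rm in},P_{\rm act})=O(B^{-3\varepsilon^2})=O(k^{-3}).$$

*Step 3: all groups.* There are laws $Q$, $Q_{\rm in}$ and $Q_{\rm act}$ with
$$P_{\rm in}=(1-\eta)Q+\eta Q_{\rm in},\qquad P_{\rm act}=(1-\eta)Q+\eta Q_{\rm act}.$$
So the counts can be generated as follows. Mark each group independently with probability $\eta$. Draw the counts of unmarked groups from $Q$, and consult the activity only of marked groups.

By Lemma 5.1, given any marking with fewer than $k$ marks in every block, the counts have the same law under both priors. The probability that some block has at least $k$ marks is at most
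$$M\binom{k^2}{k}\eta^k\le n(ek\eta)^k=o(1).\qquad\square$$

**PROOF OF LEMMA 5.3.** In PACK, the private resources of block $b$ admit
$$\sum_{j\in b}\min\{Z_j,\mu-\theta\}=k^2B(\mu-\theta)-X_b$$
requests. The block resource caps this number at $W_b$. Each request needs one hub unit, so the claim holds with $N_0=0$.

In MATCH, first serve leaves from their private resources. In block $b$ this leaves $X_b$ leaf requests. Give these the block resource, and give what remains of it to transfer requests. The number served is
$$N_0=\sum_{\text{leaves }j}\min\{Z_j,\mu+\theta\}+\sum_b\min\{s,X_b+Z_b\}.$$
This is the maximum without the hub. Indeed, a block can serve neither more than its demand nor more than $s+\sum_{j\in b}\min\{Z_j,\mu+\theta\}$.

Exactly $W$ transfer requests remain, and the hub can take $\min\{W,y\}$ of them. No allocation serves more than $N_0+y$. None serves more than $N_0+W$ either, since that number counts all transfer requests and the largest possible number of leaf requests. □

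**PROOF OF PROPOSITION 5.4.** Fix $\mathbf p$. Each leaf count is binomial with variance at most $(1+o(1))s^2$.

If leaf $j$ is not a spike, then $X_j>0$ requires a deviation of at least $\theta-\Delta/B=(1+\varepsilon+o(1))hs$. If it is a spike, then $X_j<s$ requires a deviation of at least $\Delta-\theta-s=(2\varepsilon+o(1))hs$. Bernstein's inequality bounds these two probabilities by
$$B^{-(1+\varepsilon)^2+o(1)}\le B^{-1-\varepsilon}\qquad\text{and}\qquad B^{-4\varepsilon^2+o(1)}\le k^{-3},$$
respectively. So a block with no active group has $X_b=0$ with probability at least $1-k^2B^{-\varepsilon}\ge1-k^{-3}$. Any other block has $X_b\ge s$ with probability at least $1-k^{-3}$. By Lemma 5.1,
$$\mathbb E_0(s-X_b)^+-\mathbb E_1(s-X_b)^+\ \ge\ s\,(k^{-1/2}-2k^{-3}).\tag{3}$$

In PACK, $W_b$ equals a constant minus $X_b$ minus $(s-X_b)^+$. The mean of $X_b$ is a sum of terms that each depend on one group. By Lemma 5.1, it is the same under both priors.

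In MATCH, $W_b$ exceeds $Z_b-(s-X_b)^+$ by an amount between $0$ and $s\mathbf 1\{Z_b<s\}$. Under both priors $Z_b$ has mean $s^2$, and Chebyshev's inequality gives $\mathbb P[Z_b<s]\le(s-1)^{-2}\le k^{-3}$.

In either case, (3) yields
$$\mathbb E_1W-\mathbb E_0W\ge Ms\,(k^{-1/2}-3k^{-3})\ge g .$$

We turn to the variance. Both $W$ and each $W_b$ are $1$-Lipschitz in $Z$ for $\|\cdot\|_1$, so replacing one request changes them by at most $2$. Hence $\mathrm{Var}(W\mid\mathbf p)\le T$.

The variables $\mathbb E[W_b\mid\mathbf p]$ are independent, since each depends only on the probabilities in its own block. Two configurations of one block give request distributions within total variation distance $k^2\Delta/T$. Coupling the $T$ requests shows that $\mathbb E[W_b\mid\mathbf p]$ ranges over an interval of length at most $2k^2\Delta$. Therefore
$$\mathrm{Var}\big(\mathbb E[W\mid\mathbf p]\big)\le Mk^4\Delta^2=O\big(Tk^2\ln B/B\big)=o(T).$$
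The law of total variance completes the proof. □

**PROOF OF THEOREM 2.2.** Suppose the policy serves $a$ low requests in all. By Lemma 5.3 it earns at most
$$2N_0+2\min\{W,S_{\rm hub}-a\}+a,$$
and the offline controller can attain this value for every feasible $a$. Two consequences follow.

- On $E_0=\{W+Z_{\rm low}\le S_{\rm hub}\}$, the loss $V^{\rm off}-V^{\rm ALG}$ is at least the number of low requests rejected.
- On $E_1=\{W\ge S_{\rm hub}\}$, the loss is at least the number of low requests served.

By Proposition 5.4, (2) and Chebyshev's inequality, $|W-\mathbb E_\omega W|\le g/4$ with $\mathbb P_\omega$-probability $1-o(1)$. Since $\beta T\to\infty$, we also have $Z_{\rm low}\le2\beta T\le g/4$ with probability $1-o(1)$. Thus $\mathbb P_\omega[E_\omega]=1-o(1)$ for both $\omega$.

With probability $1-o(1)$, at least $\varepsilon\beta T/2$ low requests arrive in the first $\lfloor\varepsilon T\rfloor$ periods. Let $E$ be the event that the policy serves at least half of the low requests in those periods. This event is determined by the data in Proposition 5.2 and the policy's own randomness. Hence
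$$\mathbb P_0[E^c]+\mathbb P_1[E]\ge1-o(1).$$

The loss is never negative, so the expected losses under the two priors sum to at least $(1-o(1))\varepsilon\beta T/4$. Some $\mathbf p$ in the support of one prior therefore gives regret at least $\varepsilon\beta T/10$. By (2), this is
$$\Omega\Big(\frac{\varepsilon\, n}{\beta\,(\ln n)^{5+800/(1-q)^2}}\Big),$$
which exceeds the stated bound for large $n$. □

### 6.2. The Upper Bounds

**PROOF OF LEMMA 4.1.** Put $x=(c-m)^+$. By LP duality, $F(c',z')$ is the minimum of
$$\lambda\cdot S+v\cdot z'-\rho\cdot x$$
over all $\lambda\ge0$ and $v\in[-r_{\max},r_{\max}]^n$ such that $\rho:=A^\top\lambda+D^\top v-r\ge0$. This polyhedron contains no line, so the minimum is attained at a vertex. By R1 and R2, that vertex is integral.

At this vertex, let $w_{uj}=\rho_{uj}$ if $c_{uj}>m$, and $w_{uj}=0$ otherwise. Then $w\in\mathbb N^N$ and
$$\rho\cdot x=w\cdot c-m\|w\|_1 .$$
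Since $w\le\rho$, every $y\in\mathcal Y$ satisfies
$$F(y,z')+w\cdot y\le(r+\rho)\cdot y+v\cdot(z'-Dy)\le\lambda\cdot S+v\cdot z' .$$
So $w\in\mathcal W$, and
$$F(c',z')\ge G_w(z')-w\cdot c+m\|w\|_1 .$$
By the definition of $G_w$, we also have $w\cdot c\le G_w(z)-F(c,z)$. Therefore
$$F(c,z)-F(c',z')\le G_w(z)-G_w(z')-m\|w\|_1 .$$
Adding $G_0(z')-G_0(z)$ to both sides proves the lemma. □

**PROOF OF LEMMA 4.2.** Write $t=t_i$, $m=m_i$ and $\Gamma=\Gamma_m(H^i,H^{i+1})$. Condition on all online and historical requests outside phase $i$. Then $H^i$ and $H^{i+1}$ equal a common fixed vector plus, respectively, the historical and the online counts of the phase. Since $q=1$, they have the same conditional law.

So $f_w(H^i)-f_w(H^{i+1})$ has mean zero for each $w\in\mathcal W$. It depends on at most $2t$ independent requests, and replacing one changes it by at most $4r_{\max}$.

At most $N^a$ vectors $w$ have $\|w\|_1=a$. For $x>0$, bounded differences and $(x+ma)^2\ge4xma$ give
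$$\mathbb P[\Gamma>x]\le\sum_{a\ge1}N^a\exp\Big(-\frac{(x+ma)^2}{16r_{\max}^2t}\Big)\le\sum_{a\ge1}\Big(Ne^{-xm/(4r_{\max}^2t)}\Big)^a .$$
Hence $\mathbb P[\Gamma>x]\le\min\{1,\,2Ne^{-xm/(4r_{\max}^2t)}\}$. Integrating over $x$ gives the claim. □

**PROOF OF THEOREM 2.3.** Below, $C$ denotes absolute constants.

*Step 1: decomposition.* Write $\Gamma^i=\Gamma_{m_i}(H^i,H^{i+1})$. Since $F(c^0,H^0)=G_0(H^0)$, repeated use of Lemma 4.1 gives
$$G_0(Z^T)-F(c^I,Z^T)\le\sum_{i<I}\Gamma^i .$$
Let $y$ be the final counters, and let $R=T-\|y\|_1$ be the number of unplanned requests. We have $y\le c^I$ and $\|c^I\|_1\le T+\|Dc^I-Z^T\|_1$. Hence
$$V^{\rm ALG}=r\cdot y\ \ge\ r\cdot c^I-r_{\max}\big(\|c^I\|_1-\|y\|_1\big)\ \ge\ F(c^I,Z^T)-r_{\max}R .$$
As $V^{\rm off}\le G_0(Z^T)$, we obtain
$$\mathrm{Reg}\le\sum_{i<I}\mathbb E\Gamma^i+r_{\max}\mathbb ER .\tag{4}$$

*Step 2: moments.* Fix a phase $i$, and put $t=t_i$ and $v_j=\sum_{\tau\le t}p_j^\tau$. Then $v_j\ge\beta t$ and $\sum_jv_j=t$. Define
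$$\zeta_j=Z_j^{t_i}-Z_j^{t_{i+1}}-\widehat Z_j^{t_i}/q .$$
Both $\zeta_j-\mathbb E\zeta_j$ and $H^i_j-H^{i+1}_j$ are sums of independent centered terms bounded by $1/q$, with total variance at most $2v_j/q$. If $q\beta t\ge1$, their fourth moments are therefore at most
$$3(2v_j/q)^2+2v_j/q^3\le14(v_j/q)^2 .$$

*Step 3: unplanned requests.* We have $Dc^i\ge H^i$, since otherwise raising a rejection coordinate would improve the plan. When a type-$j$ request is unplanned in phase $i$, every $u\in\mathcal U_j$ has $y_{uj}>c^i_{uj}-b_i-1$. At that moment,
$$\sum_uy_{uj}\ge H^i_j-U(b_i+1).$$
At most $Z^T_j-Z_j^{t_{i+1}}=H^i_j+\zeta_j$ requests of type $j$ have arrived by then. So the phase has at most $(\zeta_j+U(b_i+1))^+$ unplanned requests of type $j$.

The phases with $t<16U/\beta$ contain fewer than $16U/\beta$ periods in total. In any other phase,
$$\mathbb E\zeta_j\le-\beta t_{i+1}\le-\beta t/3,\qquad U(b_i+1)\le3\beta t/16 .$$
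Such a phase thus has at most $\sum_j(\zeta_j-\mathbb E\zeta_j-\beta t/8)^+$ unplanned requests. For $a>0$ we have $(x-a)^+\le\min\{|x|,x^2/a,x^4/a^3\}$. By Step 2, the expectation of this sum is at most each of
$$C\sqrt{nt/q},\qquad \frac{C}{q\beta},\qquad \frac{C}{q^2\beta^3t},$$
the last provided $q\beta t\ge1$.

Use the first bound for $t\le1/(nq\beta^2)$ and the third for $t\ge1/(q\beta^2)$. Both give geometric sums. Use the second bound for the $O(\ln(2n))$ phases in between. This yields
$$\mathbb ER\le \frac{CU}{\beta}+\frac{C\ln (2n)}{q\beta}.\tag{5}$$

*Step 4: forecast updates.* Let $X=\|H^i-H^{i+1}\|_1$. Step 2, with the Cauchy–Schwarz and Minkowski inequalities, gives $\mathbb EX\le C\sqrt{nt/q}$. It also gives $\mathbb EX^4\le C(nt/q)^2$ when $q\beta t\ge1$. Put
$$\Phi=\frac{r_{\max}^2Un}{q\beta},\qquad t^*=\frac{r_{\max}^2U^2n}{q\beta^2}.$$
By (1), $\Gamma^i\le\min\{2r_{\max}X,\ (2r_{\max}X)^4/m_i^3\}$. Since $m_i\ge\beta t_i/(16U)$ and $q\beta t^*\ge1$,
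$$\mathbb E\Gamma^i\le C\Phi\min\Big\{\sqrt{t_i/t^*},\ t^*/t_i\Big\}.\tag{6}$$
These bounds sum to at most $C\Phi$. With (4) and (5), this proves the first claim.

Now let $q=1$. By (6), the phases with $t_i\notin[t^*/n^2,\,nt^*]$ contribute at most $C\Phi/n$ in total. There are $O(\ln(2n))$ other phases. By Lemma 4.2, each contributes at most $Cr_{\max}^2U\ln(2nU)/\beta$. With (4) and (5), this proves the second claim. □

### 6.3. Known Distributions

**PROOF OF PROPOSITION 2.4.** Take $T=4\lceil\beta^{-2}\rceil$ and one resource with stock $T/2$. It is requested by a high type, with reward $2$ and probability $1/2$, and by a low type, with reward $1$ and probability $\beta$. The other types are fillers. Note that $\beta T=\Theta(\sqrt T)$.

For large $n$, with probability at least $1/2$, the first half of the horizon has a high count within $\sqrt T$ of $T/4$ and a low count in $[\beta T/4,\beta T]$. Condition on such a first half. The policy has either served or rejected at least $\beta T/8$ low requests.

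By the central limit theorem, each of the following events for the second half has probability bounded below by an absolute constant.

- The high count exceeds $T/4+\sqrt T$. Then high demand exceeds the stock, and each low request served loses $1$.
- The high count is below $T/4-\sqrt T-2\beta T$, and the low count is at most $\beta T$. Then all high and low requests fit, and each low request rejected loses $1$.

In either case the regret is $\Omega(\beta T)=\Omega(1/\beta)$. □
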